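# Tight bounds under SETH for an FPTAS for fractional group Steiner trees with three roots or a hop bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Khandekar (2002) gave an FPTAS for fractional hitting problems on clutters. Jelić (2015) studied the group Steiner case and proposed improving their running times for clutters without the max-flow min-cut property. We determine the best possible dependence on the numbers $m$ of edges and $k$ of groups for two such problems: the fractional group Steiner tree problem with three roots, and the problem with one root and hop bound seven. Both have a deterministic FPTAS running in time $k\,m^{1+o(1)}\mathrm{poly}(1/\varepsilon,\log(kW))$ for integer weights at most $W$. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), neither optimum can be $(1+\varepsilon)$-approximated in time $(mk)^{1-\delta}\mathrm{poly}(1/\varepsilon)$ for any $\delta>0$. This holds for inputs of size $\tilde O(m+k)$, so these problems have no truly subquadratic FPTAS under SETH. The algorithm also covers one root without a hop bound. The lower bound does not.

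**Key words:** fully polynomial time approximation scheme, fractional group Steiner tree problem, min-hit problem, hop constraints, covering linear program, fine-grained complexity

## 1. Introduction

**Problem definition.** Let $G=(V,E)$ be an undirected graph with $m$ edges, no isolated vertices, and weights $w_e\in\{0,1,\dots,W\}$. A *flow* on a family $\mathcal P$ of paths gives each path a nonnegative amount. Its *value* is the total amount, and its *load* on an edge is the total amount on paths using that edge. A vector $x\in\mathbb R_+^E$ *supports* $\lambda$ for $\mathcal P$ if some flow of value $\lambda$ on $\mathcal P$ has load at most $x$.

For nonempty families $\mathcal P_1,\dots,\mathcal P_k$, the fractional *min-hit problem* is

$$\mathrm{OPT}=\min\{\,w\cdot x:\ x \text{ supports } 1 \text{ for every } \mathcal P_i\,\}.\tag{1}$$

If $\mathcal P_i$ consists of all paths from a group $G_i\subseteq V$ to a root, this is the fractional group Steiner tree problem (FGST). We study two versions of it.

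- **FGST with $\rho$ roots.** There are roots $r_0,\dots,r_{\rho-1}$. Each group assigns a colour in $\{0,\dots,\rho-1\}$ to each of its members. The family $\mathcal P_i$ consists of the paths from a member of $G_i$ to the root of that member's colour.
- **FGST with hop bound $H$.** There is one root, and $\mathcal P_i$ consists of the paths with at most $H$ edges from $G_i$ to the root. For singleton groups this is the path relaxation of the hop-constrained Steiner tree problem. Relaxations of this kind are standard in length-bounded network design [8].

**Motivation and related problems.** An explicit covering linear program can be approximated in time nearly linear in its size [19]. The same is true of some programs with exponentially many constraints, such as the Held–Karp bound [6]. Jelić [18] adapted the method of [19] to FGST. His paper closes by asking for faster algorithms for min-hit problems whose clutters lack the max-flow min-cut property.

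Multicommodity paths and length-bounded paths are two of the examples of such clutters in [12], and the problems above are simple cases of them. A shortest path in one family can be found in nearly linear time. One might therefore hope to solve (1) in nearly linear time, with a polynomial dependence on $1/\varepsilon$. We show that SETH rules this out.

SETH [14] states that for every $\gamma>0$ there is a width $\omega$ such that satisfiability of $\omega$-CNF formulas on $N$ variables cannot be decided in time $O(2^{(1-\gamma)N})$.

**Theorem 1.** *Assume SETH and fix $\alpha,\delta,C>0$. No algorithm computes a number in $[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$ in time $O((mk)^{1-\delta}\varepsilon^{-C})$, with $\varepsilon$ part of the input, for either of the following problems, even when $k=m^{\alpha+o(1)}$:*

*i) FGST with three roots and unit weights, where at most $\log^2m$ vertices belong to groups;*

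*ii) FGST with hop bound $7$, singleton groups and $W\le m$, provided $\alpha\le1$.*

The reduction is deterministic. Under the randomized form of SETH it also excludes bounded-error algorithms. For $\alpha=1$ the bound is almost quadratic in the input size. The next theorem shows that the exponents of $m$ and $k$ are both exact.

**Theorem 2.** *For FGST with $\rho$ roots let $\kappa=2\rho$, and for FGST with hop bound $H$ let $\kappa=2H$. A feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in $k\,m^{1+o(1)}\,\mathrm{poly}(\kappa,1/\varepsilon,\log(kW))$ time.*

In Theorem 2 we count arithmetic operations, including $\exp$ and $\ln$, at unit cost.

## 2. Previous work

The algorithm of Garg and Khandekar [12] makes $O(m\log^2k/\varepsilon^2)$ shortest path computations per family. For fixed $\rho$ or $H$ it takes $\tilde O(km^2/\varepsilon^2)$ time. For one root without a hop bound, Jelić [18] obtains $\tilde O(mk(m+|V|^{4/3}\varepsilon^{-16/3})/\varepsilon^2)$. Theorem 2 saves a factor $m^{1-o(1)}$ over these bounds, with a worse dependence on $\varepsilon$. Its ingredients are Fleischer's phases [10], an update modelled on entropic regularization [5], a Frank–Wolfe type iteration, and almost-linear time minimum-cost flow [4]. A comparable running time is known for ordinary multicommodity flow [7].

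We know of no earlier superlinear conditional lower bound for an FPTAS for the problems in Theorem 1. The closest results concern other regimes.

- Krauthgamer and Trabelsi [20] prove SETH lower bounds for computing many maximum flows exactly.
- Itai [16] and Ding, Kyng and Zhang [9] reduce linear programming to two-commodity flow, solved exactly or to high accuracy.
- Bhattacharya, Kiss and Saranurak [3] prove lower bounds for dynamic packing and covering programs.

To exclude every polynomial dependence on $1/\varepsilon$, we need a relative gap of $m^{-\eta}$ for arbitrarily small $\eta>0$. A single satisfying assignment must therefore affect an $m^{-\eta}$ fraction of the whole network.

We split the variables as in [22] and amplify the gap algebraically, in the spirit of [1]. The amplification is a vanishing test of the kind used in sum-check protocols and PCPs [21, 2]. The fact that such protocols can remain sound for locally consistent fractional strategies underlies non-signaling proofs [17], whose connection with packing and covering programs is used in [13]. We also use the classical variable gadget for three-dimensional matching [11].

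A further difficulty is that the capacities in (1) are chosen by the solver. We show that a constant number of additional groups forces the capacities of the entire network.

## 3. The reduction

We first turn a formula into a linear system whose right-hand side depends on a partial assignment. The system is solvable if that assignment has no satisfying extension, and is far from solvable otherwise. We then represent the system by a graph and each right-hand side by a small group.

### 3.1. Preliminaries

We use the sparsification lemma in the following form [15, 14]. For every $\omega$ and $\eta>0$ there is a constant $d$ such that an $\omega$-CNF formula on $N$ variables can be written, in time $2^{\eta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\eta N}$ such formulas, each having every variable in at most $d$ clauses.

**Definition 1.** *A* system *has variables $z_j\in[0,1]$, $j\in\mathbb Z_n$, and a parameter $a\in\{0,1\}^M$. Each equation $\nu$ says that a nonempty list of literals, each of the form $z_j$ or $1-z_j$, sums to $\beta_\nu(a)$. Here $|\nu|$ is the length of the list, and $\beta_\nu(a)\in\{0,\dots,|\nu|\}$ depends on at most one bit of $a$. The* violation *of $z$ is the sum, over all equations, of the absolute difference between the two sides.*

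**Fact 1.** *If $\mu:\mathbb Z_n\to\mathbb R$ has mean $\bar\mu$, then*

$$\sum_j|\mu_j-\bar\mu|\le\lceil\log_2n\rceil\sum_j\big(|\mu_j-\mu_{2j}|+|\mu_j-\mu_{2j+1}|\big).$$

**Proof.** Let $s=\lceil\log_2n\rceil$ and let $\Sigma$ be the sum on the right. Start at a uniformly random $j$ and take $s$ steps, each to $2j$ or $2j+1$ with equal probability. Every position is uniform, so the expected absolute change of $\mu$ is at most $s\Sigma/(2n)$. Given the start, every endpoint has probability at least $2^{-s}\ge1/(2n)$. The expected absolute change is therefore at least $\sum_{j,j'}|\mu_j-\mu_{j'}|/(2n^2)\ge\sum_j|\mu_j-\bar\mu|/(2n)$. □

### 3.2. Construction

#### 3.2.1. From a formula to a system

Take a CNF formula with $N$ variables and $M\le dN$ clauses, with every variable in at most $d$ clauses. The integers $b$ and $t$ will be chosen in Section 4.2. Select $t$ disjoint blocks of $b$ variables, and call the other $N-bt$ variables *outer*.

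Put $h=2^b$ and $D=dbh$, and choose a prime $q$ with $2D\le q\le4D$. Identify the assignments of a block with $S=\{0,\dots,h-1\}\subseteq\mathbb F_q$. In Sections 3 and 4, $q$ is a constant on which $O(\cdot)$ may depend, and $\tilde O(\cdot)$ hides factors polynomial in $N$.

For clause $i$ and a block $j$ that it meets, let $\chi_{ij}$ be the polynomial of degree less than $h$ which, on $S$, is the indicator that block $j$ does not satisfy the clause. Let $\chi_i(u)=\prod_j\chi_{ij}(u_j)$, taken over those blocks. An outer assignment defines $a\in\{0,1\}^M$, where $a_i=1$ if it does not satisfy clause $i$. Put

$$P^0(u)=\prod_{i=1}^M\big(1-a_i\chi_i(u)\big),\qquad u\in\mathbb F_q^t.$$

This polynomial has degree at most $D$ in each variable. It vanishes on $S^t$ exactly when the outer assignment has no satisfying extension.

For $j=1,\dots,t$, let $P^j$ be the remainder of $P^{j-1}$ modulo $Z(u_j)=\prod_{\sigma\in S}(u_j-\sigma)$. This operation preserves the values on $S^t$, increases no individual degree, and commutes with fixing the other variables.

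For every $u\in\mathbb F_q^t$ we introduce *cells*, each with a *true value* that depends on $a$:

- $X_{i,u}$ for $1\le i\le M$, with true value $a_i$;
- $Y_{i,u}$ for $0\le i\le M$, with true value $\prod_{i'\le i}(1-a_{i'}\chi_{i'}(u))$;
- $Y_{M+j,u}$ for $1\le j\le t$, with true value $P^j(u)$.

A *gate* has input cells, output cells, and a set of *configurations*, each of which assigns values to these cells. There are two sorts of gate.

- For each $1\le i\le M$ and each $u$, a *product gate* has inputs $X_{i,u},Y_{i-1,u}$ and output $Y_{i,u}$. Its configurations are the triples $(\sigma,\sigma',\sigma'(1-\sigma\chi_i(u)))$ with $\sigma,\sigma'\in\mathbb F_q$.
- For each $j$ and each line $L\subseteq\mathbb F_q^t$ parallel to axis $j$, a *line gate* has inputs $Y_{M+j-1,u}$ and outputs $Y_{M+j,u}$, for $u\in L$. It has one configuration for each univariate polynomial $p$ of degree at most $D$. This assigns $p(u_j)$ to the inputs and $(p\bmod Z)(u_j)$ to the outputs.

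The system has a variable $z_{X,\sigma}$ for every cell $X$ and $\sigma\in\mathbb F_q$, and a variable $z_{g,p}$ for every gate $g$ and configuration $p$. For each gate $g$, each of its cells $X$, and each $\sigma$, we impose

$$\sum_{p\text{ assigns }\sigma\text{ to }X}z_{g,p}+(1-z_{X,\sigma})=1.\tag{2}$$

Writing $[\cdot]$ for an indicator, we also impose, for all $i,u,\sigma$,

$$z_{X_{i,u},\sigma}=[\sigma=a_i],\qquad z_{Y_{0,u},\sigma}=[\sigma=1],\tag{3}$$

$$z_{Y_{M+t,u},0}=1.\tag{4}$$

The number $n$ of variables satisfies $q^t\le n=O(Nq^t)$. Every equation has $O(1)$ literals, and every variable has $O(1)$ occurrences.

#### 3.2.2. From a system to a graph with three roots

**Normal form.** Index the variables by $\mathbb Z_n$. For each $j$ and each $j'\in\{2j,2j+1\}$, add the *link equation*

$$z_j+(1-z_j)+z_{j'}+(1-z_{j'})=2.$$

These equations always hold. They will serve to equalize capacities.

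Next, replace each variable $z$ having $s$ occurrences by $2s$ *copies* $y_l,\bar y_l$, $l\in\mathbb Z_s$. Their intended values are $z$ and $1-z$. We impose equations of three *classes*.

- Class 0 has two equations for each old equation $\nu$. In the first, the $l$th occurrence of a variable becomes $y_l$ if the literal is $z$, and $\bar y_l$ otherwise. Its right-hand side is $\beta_\nu(a)$. The second uses the opposite copies and has right-hand side $|\nu|-\beta_\nu(a)$.
- Class 1 consists of the equations $y_l+\bar y_l=1$.
- Class 2 consists of the equations $\bar y_l+y_{l+1}=1$.

From now on $\nu$ denotes a new equation, written $\sum_{y\in\nu}y=\beta_\nu(a)$. There are $n'=\Theta(n)$ copies, and each lies in exactly one equation of each class. For every class and every $a$,

$$\sum_{\nu\text{ in the class}}|\nu|=n',\qquad\sum_{\nu\text{ in the class}}\beta_\nu(a)=n'/2.\tag{5}$$

Let $\Delta=\max_\nu|\nu|=O(1)$. Greedily give each copy one of $3\Delta$ *types*, so that copies in a common equation have different types. The *kind* of an equation consists of its class, its set of types, and the function $\beta_\nu$. There are $O(N)$ kinds.

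**The graph.** Colours and classes are taken modulo 3. The *core graph* has four layers.

1. The first layer consists of *hubs*. There is a hub $(\tau,i)$ for each type $\tau$ in use and each $i\in\mathbb Z_3$. There is also a hub for each kind in use and each position in $\{1,\dots,\Delta\}$.
2. The second layer consists of the copies and of $\Delta$ *slots* for each equation. A copy of type $\tau$ is joined to the three hubs $(\tau,i)$. The $s$th slot of $\nu$ is joined to the hub for the kind of $\nu$ and position $s$.
3. The third layer consists of the equations, each joined to its copies and its slots. The edge from a copy to its equation of class $c$ is *port $c$* of that copy.
4. The last layer is $\{r_0,r_1,r_2\}$. An equation of class $c$ is joined to $r_c$ and $r_{c+1}$.

All weights are 1. There are $\Theta(n)$ edges and $O(N)$ hubs.

Define *target capacities* $\bar x$ as follows. For $\nu$ of class $c$, put $\bar x_{\nu r_c}=\Delta$ and $\bar x_{\nu r_{c+1}}=|\nu|$. Put $\bar x_e=1$ on all other edges. If $\Lambda=\Theta(n)$ is the number of edges at hubs, then $\sum_e\bar x_e=3\Lambda$.

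**The groups.** Every group consists of all the hubs, so only the colours need to be specified.

For each outer assignment, with vector $a$, there is a *test group*. It gives hub $(\tau,i)$ colour $i$. For an equation $\nu$ of class $c$, the hubs of the first $\Delta-\beta_\nu(a)$ slots get colour $c$, and those of the other slots get colour $c+1$.

There is a *calibration group* $(c,i,T,\pi)$ for all $c,i\in\mathbb Z_3$, every set $T$ of types, and every ordering $\pi$ of the positions. Its colours are as follows.

- Hub $(\tau,i)$ gets colour $c$ if $\tau\in T$, and colour $c+1$ otherwise. The other two hubs of type $\tau$ get colour $c+2$.
- For an equation $\nu$ of class $c'$, let $s_\nu$ be the number of its types in $T$ if $c'=c$, let $s_\nu=0$ if $c'=c+1$, and let $s_\nu=|\nu|$ if $c'=c+2$. The hubs of its first $\Delta-s_\nu$ slots in the order $\pi$ get colour $c'$. The others get colour $c'+1$.

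These rules depend on an equation only through its kind, so they are well defined. The number $K$ of calibration groups is $O(1)$.

#### 3.2.3. One root and a hop bound

In this construction, treat the colours as the integers $0,1,2$. Start with the core graph and give every edge at $r_c$ weight $3-c$. Add edges $r_0r_1$ and $r_1r_2$ of weight zero. The only root is $r_0$, and the hop bound is 7.

Replace each group $Q$ by a singleton $\{v_Q\}$, where $v_Q$ is a new vertex. For each hub, of colour $c$ in $Q$, join $v_Q$ to that hub by a new *private path* with $4-c$ edges. If $Q$ is a calibration group, the first edge of this path has weight $c/K$. All other private edges have weight zero. Multiplying all weights by $K$ makes them integers of size $O(1)$. We analyse the weights before this multiplication.

## 4. Analysis of the reduction

### 4.1. Gap analysis

**Lemma 1.** *If an outer assignment has no satisfying extension, then (2)–(4) has a solution. Otherwise every $z\in[0,1]^n$ has violation at least $(q/4)^t$.*

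**Proof.** At each gate, exactly one configuration assigns the true values to all cells. The polynomial $P^t$ has individual degrees less than $h$ and agrees with $P^0$ on $S^t$. If there is no satisfying extension, then $P^t=0$. The indicators of the true values and configurations then form a solution.

Otherwise $P^t\ne0$. By induction on the number of variables, it is nonzero at no fewer than $(q-h+1)^t\ge(q/2)^t$ points.

Fix $z$. For a cell $X$, let $\mathrm{err}(X)$ be the sum of $z_{X,\sigma}$ over its false values $\sigma$. Let $v(g)$ be the violation of the equations (2) of gate $g$. Summing (2) over false values shows that $\mathrm{err}(X)$ equals the mass of the configurations of $g$ that are wrong at $X$, up to the violation of the equations for $g$ and $X$.

A configuration of a product gate that is wrong at the output is wrong at some input. Hence

$$\mathrm{err}(Y_{i,u})\le\mathrm{err}(Y_{i-1,u})+\mathrm{err}(X_{i,u})+v(g).$$

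A false configuration of a line gate is wrong at $q-D\ge q/2$ or more inputs, and at no more than $q$ outputs. Hence

$$\sum_{X\text{ output}}\mathrm{err}(X)\le2\sum_{X\text{ input}}\mathrm{err}(X)+2v(g).$$

The total error of the cells in (3) is at most the violation of (3). Let $v'$ be the violation of (2) and (3), and $v''$ that of (4). Each cell is an input of at most one gate, so summing level by level gives

$$\sum_u\mathrm{err}(Y_{M+t,u})\le2^tv'.$$

The value 0 is false whenever $P^t(u)\ne0$. By (4), the left side is therefore at least $(q/2)^t-v''$. Thus $v'+v''\ge(q/4)^t$. □

Call a path *direct* for a group if it has three edges and runs from a hub to the root of that hub's colour. The colour of the path is the colour of its hub.

**Lemma 2.** *Every calibration group has a flow of value $\Lambda$ on direct paths with load exactly $\bar x$. So does every test group for which the system is solvable.*

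**Proof.** Send one unit along every edge leaving a hub, and forward it through each slot.

For the calibration group $(c,i,T,\pi)$, each copy forwards the unit from hub $(\tau,i)$ through port $c$. It forwards its two units of colour $c+2$ through the other two ports. An equation of class $c'$ receives only colours $c'$ and $c'+1$. Of colour $c'$, it receives $s_\nu$ units from ports and $\Delta-s_\nu$ from slots.

For a test group, give the copies their intended values under a solution. A copy of value $y$ sends $y$ units of colour $c$ and $1-y$ units of colour $c+1$ through port $c$. This uses one unit of each colour. An equation of class $c'$ receives $\beta_\nu(a)$ units of colour $c'$ from ports and $\Delta-\beta_\nu(a)$ from slots.

In both cases the equation forwards $\Delta$ units to $r_{c'}$ and the remaining $|\nu|$ units to $r_{c'+1}$. □

For the converse, fix $\varepsilon>0$. For numbers indexed by edges, copies, equations or variables, write

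$$\phi_j\approx\psi_j\quad\text{if}\quad\sum_j|\phi_j-\psi_j|=\tilde O(\varepsilon n).$$

Vertices in the two middle layers have bounded degree, and each variable has boundedly many copies. We may therefore combine a bounded number of these relations locally: each error term is then counted only $O(1)$ times.

Let $x$ be a capacity vector on the core. Call a group *tight* for $x$ if it has a flow on direct paths, of value $\Lambda\pm\tilde O(\varepsilon n)$, whose load $F$ satisfies $F\le x$ and $F_e\approx x_e$.

**Lemma 3.** *If all calibration groups are tight for $x$, then $x_e\approx\bar x_e$.*

**Proof.** We use only $K=O(1)$ flows, so their errors may be added.

*Copies.* Consider a copy of type $\tau$ and the group $(c,i,T,\pi)$. Port $c$ can carry only colours $c$ and $c+1$. Among the three hubs of the copy, only $(\tau,i)$ has such a colour. Thus every direct path through port $c$ comes from that hub.

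Write $p_c$ for port $c$ and $e_i$ for the edge from hub $(\tau,i)$. We obtain

$$\max\{0,x_{p_c}-x_{e_i}\}\approx0\qquad\text{for all }c,i.$$

Flow conservation gives $\sum_ix_{e_i}\approx\sum_cx_{p_c}$. Match the three hub edges to the three ports in any way. The three differences $x_{p_c}-x_{e_i}$ have positive parts $\approx0$ and sum $\approx0$, so each is $\approx0$. Hence all six edges at a copy $y$ have capacity $\approx\mu_y$, where $\mu_y$ is the capacity of its port 0.

*Equations.* Let $\nu$ have class $c$. In the group $(c,i,T,\pi)$, every port of $\nu$ carries a single colour, as just shown. So does every slot. Therefore

$$x_{\nu r_c}\approx\sum_{y\in\nu\text{ of type in }T}x_{y\nu}+\sum_{s\text{ among the first }\Delta-s_\nu\text{ slots}}x_{s\nu}.\tag{6}$$

Let $y\in\nu$ have type $\tau$. Compare (6) for $T=\emptyset$ and for $T=\{\tau\}$, with the same $\pi$. The right side gains the port of $y$ and loses the last slot in the order $\pi$. Since $\pi$ is arbitrary, $x_{s\nu}\approx\mu_y$ for every slot $s$ and every copy $y$ of $\nu$. In particular, $\mu_y\approx\mu_{y'}$ for $y,y'\in\nu$.

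By conservation, the hub edge of each slot also has capacity $\approx\mu_y$. Equation (6) now gives $x_{\nu r_c}\approx\Delta\mu_y$. Conservation at $\nu$ then gives $x_{\nu r_{c+1}}\approx|\nu|\mu_y$.

*The whole graph.* The copies of $z_j$ are joined in a cycle of bounded length by equations of classes 1 and 2. So they satisfy $\mu_y\approx\mu_j$, where $\mu_j$ is the value at one of them. The link equations give $\mu_j\approx\mu_{2j}$ and $\mu_j\approx\mu_{2j+1}$. By Fact 1, $\mu_j\approx\bar\mu$, and hence $x_e\approx\bar\mu\,\bar x_e$.

Sum this relation over the $\Lambda$ hub edges and use tightness. The result is $|\bar\mu-1|\Lambda=\tilde O(\varepsilon n)$. Since $\sum_e\bar x_e=3\Lambda$, the lemma follows. □

**Lemma 4.** *Suppose that $x_e\approx\bar x_e$ and that the test group of $a$ is tight for $x$. Then some $z\in[0,1]^n$ has violation $\tilde O(\varepsilon n)$ in (2)–(4).*

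**Proof.** The load of the direct flow is $\approx\bar x$. Let $\zeta_{y,c}$ be the amount of colour $c$ on port $c$ of copy $y$. The amount of colour $c+1$ on that port is $\approx1-\zeta_{y,c}$.

Colour $c$ enters $y$ along one hub edge and leaves through ports $c$ and $c-1$. Thus $1\approx\zeta_{y,c}+1-\zeta_{y,c-1}$, and so $\zeta_{y,c}\approx\zeta_{y,0}$.

Conservation of colour $c$ at an equation $\nu$ of class $c$ gives

$$\sum_{y\in\nu}\zeta_{y,c}+\Delta-\beta_\nu(a)\approx\Delta.$$

Put $\hat y=\min\{1,\zeta_{y,0}\}$. Ports have capacity $\approx1$, so $\hat y\approx\zeta_{y,0}$. Hence $\sum_{y\in\nu}\hat y\approx\beta_\nu(a)$.

Give each old variable $z$ the value $\hat y$ of its copy $y_0$. By classes 1 and 2, its copies $y_l$ have values $\approx z$ and its copies $\bar y_l$ have values $\approx1-z$. The equations of class 0 now give the claim. □

**Proposition 1.** *Let $\varepsilon=8^{-t}$, let $t=\Theta(N)$, and let $N$ be sufficiently large. The three-root instance has $\mathrm{OPT}\le3$ if the formula is unsatisfiable, and $\mathrm{OPT}>3(1+\varepsilon)$ otherwise.*

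**Proof.** If the formula is unsatisfiable, then $\bar x/\Lambda$ is feasible by Lemmas 1 and 2, and it costs 3.

Conversely, suppose that $x$ supports $\Lambda$ for every group and costs at most $3(1+\varepsilon)\Lambda$. Every admissible path has at least three edges, and has at least four unless it is direct. So in each group at most $3\varepsilon\Lambda$ units use paths that are not direct. The load $F$ of the remaining flow satisfies

$$\sum_e(x_e-F_e)\le3(1+\varepsilon)\Lambda-3(1-3\varepsilon)\Lambda=12\varepsilon\Lambda.$$

All groups are therefore tight. By Lemmas 3 and 4, every outer assignment admits a point of violation $\tilde O(\varepsilon n)=\tilde O((q/8)^t)$. For large $N$ this is less than $(q/4)^t$. By Lemma 1 the formula is unsatisfiable. □

**Proposition 2.** *Under the same assumptions, the hop-bounded instance has $\mathrm{OPT}\le5$ if the formula is unsatisfiable, and $\mathrm{OPT}>5(1+\varepsilon)$ otherwise.*

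**Proof.** An admissible path from $v_Q$ first reaches a hub, of colour $c$ say, and has at most $3+c\le5$ edges left. It cannot pass through another vertex $v_{Q'}$. That would take at least four edges and end at a hub, with at least three more edges still needed.

Let $r_{c'}$ be the first of $r_0,r_1,r_2$ on the path. Reaching it takes at least three core edges, and its distance from $r_0$ is $c'$. Hence

$$c'\le c.\tag{7}$$

Call the path *proper* if it has exactly three core edges and $c'=c$. The core part of a proper path is direct, and every direct path extends to a proper one.

For a calibration group $Q$, let $B_Q(x)$ be the cost of $x$ on the core plus $K$ times its cost on the private paths of $Q$. The total cost of $x$ is the average of the $K$ numbers $B_Q(x)$. One unit on a path from $v_Q$ contributes at least $c+2+(3-c')$ to $B_Q$, and at least one more if the path has over three core edges. By (7), the contribution is exactly 5 for a proper path and at least 6 otherwise.

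If the formula is unsatisfiable, extend the flows of Lemma 2 to proper paths. Use capacities $\bar x$ on the core, the resulting loads on private paths, and $\Lambda$ on $r_0r_1$ and $r_1r_2$. Every $B_Q$ then equals $5\Lambda$, so $\mathrm{OPT}\le5$.

Conversely, let $x$ support $\Lambda$ for all groups at cost at most $5(1+\varepsilon)\Lambda$. Every $B_Q(x)$ is at least $5\Lambda$, so each is at most $5(1+K\varepsilon)\Lambda$. Thus at most $5K\varepsilon\Lambda$ units of a calibration flow are improper. Its proper part accounts for all but $30K\varepsilon\Lambda$ of $B_Q(x)$. Core weights are at least 1, so the calibration groups are tight. Lemma 3 gives $x_e\approx\bar x_e$ on the core.

Now consider a test group. The total core capacity is $3\Lambda\pm\tilde O(\varepsilon n)$, so only $\tilde O(\varepsilon n)$ units use more than three core edges. Discard them. The remaining flow has core load $\approx x_e\approx\bar x_e$.

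Let $n_c$ be the number of equations of class $c$. By (5), the number of hub edges of colour $c$ is

$$n'+(\Delta n_c-n'/2)+n'/2=\Delta n_c+n'.$$

This is also the total target capacity at $r_c$. Consequently the flow-weighted sum of $c-c'$ over the remaining paths is $\tilde O(\varepsilon n)$. By (7) no term is negative, and each improper path has $c-c'\ge1$. So only $\tilde O(\varepsilon n)$ units are improper, and the test group is tight. Lemmas 4 and 1 finish the proof as before. □

### 4.2. Running time analysis

**Proof of Theorem 1.** Suppose that such an algorithm exists. Decreasing $\delta$ if necessary, assume $\delta<\min\{1,\alpha\}/(1+\alpha)$. Put $\eta=\delta/(2C+4)$.

Fix any width $\omega$. Sparsify a given $\omega$-CNF formula with parameter $\eta$, obtaining the occurrence bound $d$. Choose a constant $b$ with $3/b\le\eta$ and $\log_2(4db)/b\le\eta$, and choose $q$ as in Section 3.2.1. Put

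$$t=\left\lfloor\frac{N}{b+\alpha\log_2q}\right\rfloor,\qquad\varepsilon=8^{-t}.$$

Then $t=\Theta(N)$ and $t\le N/b$, so $1/\varepsilon\le2^{\eta N}$.

For each sparse formula, our instance has $k=2^{N-bt}+K=\Theta(q^{\alpha t})$ groups. The three-root instance has $m=\tilde\Theta(q^t)$ edges. The hop-bounded instance has $O(Nk)$ further edges, which does not change this estimate when $\alpha\le1$. Thus $k=m^{\alpha+o(1)}$ and

$$mk=\tilde O\big(2^N(q/h)^t\big)=\tilde O\big(2^{(1+\eta)N}\big).$$

For large $N$ there are at most $\log^2m$ hubs, and the integer weights are at most $m$. The instance is built in time $\tilde O(m+k)$, which is $O((mk)^{1-\delta})$ by the choice of $\delta$.

By Propositions 1 and 2, one call of the algorithm decides one sparse formula. The total time is

$$\tilde O\big(2^{\eta N}\,2^{(1+\eta)(1-\delta)N}\,2^{C\eta N}\big)=\tilde O\big(2^{(1-\delta/2)N}\big).$$

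The saving does not depend on $\omega$, which contradicts SETH. For a randomized algorithm, take the median of $O(N)$ runs at each call. □

## 5. A matching FPTAS

### 5.1. Description of the algorithm

Discard every group whose family contains a path of weight zero, giving all zero-weight edges capacity 1 in the final answer. If any group remains, then $\mathrm{OPT}\ge1$. Replace $w_e$ by $\lceil m/\varepsilon\rceil w_e+1$. Some optimal solution has $x\le\mathbf 1$, so this loses a factor of at most $1+\varepsilon$. We may thus assume that $1\le w_e\le W$ and that no family contains the empty path. We also assume $m\ge3$ and $\varepsilon\le1/10$.

We represent each family by a directed network with a source, a sink and $O(\kappa m)$ arcs.

- For $\rho$ roots, take $\rho$ bidirected copies of $G$. In copy $c$, join the source to the members of colour $c$, and join $r_c$ to the sink.
- For hop bound $H$, take $H+1$ copies of $V$. Each edge gives two arcs from each copy to the next. Join the source to the group in the first copy, and join every copy of the root to the sink.

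An arc $a$ that comes from an edge is *labelled* by that edge $e(a)$. Each edge labels at most $\kappa$ arcs. Every member of $\mathcal P_i$ is the label sequence of a source–sink path, and the labels of any source–sink path contain a member of $\mathcal P_i$.

The load of a network flow $f$ is $\hat f_e=\sum_{a:e(a)=e}f_a$. It supports the value of $f$ for $\mathcal P_i$. For lengths $\ell\ge0$, let $d_i(\ell)$ be the least length of a member of $\mathcal P_i$.

Let $\lambda_s=(1+\varepsilon)^s/W$, and let $J$ be the least integer with $\lambda_J\ge m^{1/\varepsilon}$. Define

$$\xi=\frac1{2kJ},\qquad p=\left\lceil\frac{\ln(1/\xi)}{\ln(1+\varepsilon)}\right\rceil,\qquad\theta=\frac{\varepsilon^2}{p\kappa},\qquad g(u)=\max\Big\{\xi,\ \frac1p\ln(1+u^p)\Big\}.$$

**Algorithm 1** (FPTAS)

1. Set $x_e\leftarrow1/w_e$ for all $e$, and $x^{(0)}\leftarrow x$.
2. For $s=1,\dots,J$: perform $x\leftarrow\mathrm{Raise}(x,i,\lambda_s)$ for $i=1,\dots,k$, and then set $x^{(s)}\leftarrow x$.
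3. Return the cheapest of the vectors $x^{(s)}/\lambda_s$, $0\le s\le J$.

**Algorithm 2** ($\mathrm{Raise}(x,i,\lambda)$)

1. Put $c_e(y)=w_eg(y/x_e)$. Let $F$ be the load of $\lambda$ units on any simple source–sink path in the network of $\mathcal P_i$.
2. For each labelled arc put $\gamma_a(y)=c_{e(a)}(F_{e(a)}+\kappa y)$. Choose a nondecreasing step function $\tilde\gamma_a$ on $[0,\theta\lambda]$ with $\gamma_a\le\tilde\gamma_a\le(1+\varepsilon)\gamma_a$. On other arcs both functions are zero.
3. Compute a flow $f$ of value $\theta\lambda$, with $0\le f_a\le\theta\lambda$, that minimizes $\sum_a\int_0^{f_a}\tilde\gamma_a$.
4. Put $A=\sum_eF_ec_e(F_e)$ and $B=\sum_af_a\gamma_a(f_a)$. If $B<(1-2\varepsilon)\theta A$, set $F\leftarrow(1-\theta)F+\hat f$ and go to step 2.
5. Put $\tilde F_e=F_e+\kappa\max_{a:e(a)=e}f_a$. Return $x'$ with $x'_e=x_e\exp(g(\tilde F_e/x_e))$.

### 5.2. Approximation ratio analysis

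**Claim 1.** *For $u\ge0$ and $s\ge1$:*

*i) $g(su)\le s^pg(u)$;*

*ii) $e^{g(u)}\ge u$;*

*iii) $e^{g(u)}-1\le(1+\varepsilon)^2ug(u)+2\xi$.*

**Proof.** Part i) follows from the concavity of $\ln(1+y)$, and ii) is immediate. For iii), the case $g(u)=\xi$ is clear. Otherwise $u^p>\xi$, so $u>1/(1+\varepsilon)$. Then $e^{g(u)}\le2^{1/p}(1+\varepsilon)u\le(1+\varepsilon)^2u$. Now apply $e^g-1\le ge^g$. □

**Lemma 5.** *The output $x'$ of Algorithm 2 is at least $x$ and supports $\lambda$ for $\mathcal P_i$. With $\ell_e=w_e\ln(x'_e/x_e)$,*

$$w\cdot(x'-x)\le(1+O(\varepsilon))\,\lambda\,d_i(\ell)+2\xi\,w\cdot x.$$

**Proof.** We have $x'\ge x$ because $g>0$. The vector $F$ is always the load of a flow of value $\lambda$, and Claim 1 ii) gives $x'\ge\tilde F\ge F$.

Note that $\ell_e=c_e(\tilde F_e)\ge\gamma_a(f_a)$ whenever $e(a)=e$. Move $f$ towards the flow that sends $\theta\lambda$ units along an $\ell$-shortest path. By optimality, the derivative of the objective in step 3 in this direction is nonnegative. As $\gamma_a$ is continuous, the one-sided marginal costs at $f_a$ lie between $\gamma_a(f_a)$ and $(1+\varepsilon)\gamma_a(f_a)$. Hence

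$$B\le(1+\varepsilon)\theta\lambda\,d_i(\ell).\tag{8}$$

Let $f^*_e=\max_{a:e(a)=e}f_a$. If $\kappa f^*_e\le(\varepsilon/p)F_e$, Claim 1 i) gives

$$\tilde F_e\ell_e\le(1+\varepsilon/p)^{p+1}F_ec_e(F_e)\le e^{2\varepsilon}F_ec_e(F_e).$$

Otherwise $\tilde F_e\le(2p\kappa/\varepsilon)f^*_e$, and $f^*_e\ell_e$ is one of the terms of $B$. The stopping rule and (8) now give

$$\sum_e\tilde F_e\ell_e\le e^{2\varepsilon}A+\frac{2p\kappa}{\varepsilon}B\le\Big(\frac{e^{2\varepsilon}}{1-2\varepsilon}+2\varepsilon\Big)\frac B\theta\le(1+O(\varepsilon))\lambda\,d_i(\ell).$$

Finally, Claim 1 iii) gives $w_e(x'_e-x_e)\le(1+\varepsilon)^2\tilde F_e\ell_e+2\xi w_ex_e$. Sum over $e$. □

**Proposition 3.** *Algorithm 1 returns a feasible solution of cost $(1+O(\varepsilon))\mathrm{OPT}$.*

**Proof.** The initial vector supports $\lambda_0$ for all groups, and capacities never decrease. By Lemma 5, every $x^{(s)}/\lambda_s$ is feasible.

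Let $R$ be the returned cost, $x^*$ an optimal solution, and $\Phi=w\cdot x$. Throughout phase $s$ we have $\lambda_s=(1+\varepsilon)\lambda_{s-1}\le(1+\varepsilon)\Phi/R$. Also $d_i(\ell)\le\ell\cdot x^*$, since $x^*$ supports a unit flow. By Lemma 5, one call increases $\ln\Phi$ by at most

$$\frac{1+O(\varepsilon)}R\sum_ew_ex^*_e\ln\frac{x'_e}{x_e}+2\xi.$$

Sum over all $kJ$ calls, and let $\Phi_J$ be the final value of $\Phi$. Initially $w_ex_e=1$, and finally $w_ex_e\le\Phi_J$. Therefore

$$\ln\Phi_J-\ln m\le(1+O(\varepsilon))\frac{\mathrm{OPT}}R\ln\Phi_J+1.$$

Since $\Phi_J\ge\lambda_J\mathrm{OPT}\ge m^{1/\varepsilon}$, we have $1+\ln m\le2\varepsilon\ln\Phi_J$. The claim follows. □

### 5.3. Running time analysis

**Proof of Theorem 2.** Put $L=\log(mkW\kappa/\varepsilon)$. Then $J=O(L/\varepsilon^2)$ and $p=O(L/\varepsilon)$. All arguments of $g$ are at most $2\kappa W\lambda_J$, so the values of $g$ that occur lie between $\xi$ and $O(L/\varepsilon)$.

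To bound the number of iterations of Algorithm 2, let $\Psi(F)=\sum_e\int_0^{F_e}c_e$. By Claim 1 i), replacing $F$ by $(1-\theta)F$ decreases $\Psi$ by at least $\theta(1-\theta)^pA\ge(1-\varepsilon)\theta A$. By monotonicity and convexity, adding $\hat f$ then increases it by at most

$$\sum_e\int_0^{\hat f_e}c_e(F_e+y)\,dy\le\sum_{a\text{ labelled}}\frac1\kappa\int_0^{\kappa f_a}c_{e(a)}(F_{e(a)}+y)\,dy\le B.$$

Each return to step 2 therefore decreases $\Psi$ by at least $\varepsilon\theta A\ge\varepsilon\theta\Psi$. Initially $\Psi=O(mW\kappa\lambda L/\varepsilon)$, and always $\Psi\ge\xi\lambda$. So there are $O(L/(\varepsilon\theta))=O(\kappa L^2/\varepsilon^4)$ iterations.

By the range of $g$, each $\tilde\gamma_a$ needs only $O(L/\varepsilon)$ steps. The function $g$ is constant on $[0,1/2]$, so Claim 1 i) shows that $\ln g$ is $2p$-Lipschitz. Since $x_e\ge1/W$, the function $\ln\gamma_a$ is $2p\kappa W$-Lipschitz. We may therefore place all breakpoints at multiples of $\theta\lambda/U$, for an integer $U$ with $\log U=O(L/\varepsilon)$. We may also round the step values up to multiples of $\varepsilon\xi/4$.

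Replace each step by a parallel arc and rescale. Step 3 becomes a minimum-cost flow problem with $O(\kappa mL/\varepsilon)$ arcs and integer data of $O(L/\varepsilon)$ bits. By [4], a problem with $m'$ arcs, integer capacities and demands bounded by $U$, and integer costs bounded by $U'$ can be solved exactly and deterministically in time $m'^{1+o(1)}\log U\log U'$.

Algorithm 1 solves $O(k\kappa L^3/\varepsilon^6)$ such problems. Proposition 3, applied with $\varepsilon$ divided by a suitable constant, completes the proof. □

## 6. Conclusion

For three roots or hop bound seven, the Garg–Khandekar running time can be improved from roughly $km^2$ to roughly $km$. Under SETH it cannot be improved by a further polynomial factor, whatever polynomial dependence on $1/\varepsilon$ is allowed. In particular, under SETH the nearly linear time schemes for explicit covering programs do not extend to these min-hit problems.

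Two questions remain. First, the lower bound does not cover one root without a hop bound, because the reduction needs colours or hop counts to keep three kinds of flow apart. Second, the gap is a small inverse power of $m$. A subquadratic algorithm for every fixed $\varepsilon$, with superpolynomial dependence on $1/\varepsilon$, is therefore not excluded.

## References

[1] Abboud, A., Rubinstein, A. and Williams, R. (2017). Distributed PCP theorems for hardness of approximation in P. In: FOCS 2017.

[2] Ben-Sasson, E. and Sudan, M. (2008). Short PCPs with polylog query complexity. SIAM Journal on Computing, 38(2), 551–607.

[3] Bhattacharya, S., Kiss, P. and Saranurak, T. (2023). Dynamic algorithms for packing-covering LPs via multiplicative weight updates. In: SODA 2023. arXiv:2207.07519.

[4] van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S. and Sidford, A. (2023). A deterministic almost-linear time algorithm for minimum-cost flow. In: FOCS 2023.

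[5] Buchbinder, N., Chen, S. and Naor, J. (2014). Competitive analysis via regularization. In: SODA 2014.

[6] Chekuri, C. and Quanrud, K. (2017). Approximating the Held–Karp bound for metric TSP in nearly-linear time. In: FOCS 2017. arXiv:1702.04307.

[7] Chen, L., Graur, A. and Sidford, A. (2025). Accelerated approximate optimization of multi-commodity flows on directed graphs. In: STOC 2025.

[8] Chimani, M. and Spoerhase, J. (2015). Network design problems with bounded distances via shallow-light Steiner trees. In: STACS 2015. arXiv:1409.6551.

[9] Ding, M., Kyng, R. and Zhang, P. (2022). Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In: ICALP 2022. arXiv:2201.11587.

[10] Fleischer, L. (2000). Approximating fractional multicommodity flow independent of the number of commodities. SIAM Journal on Discrete Mathematics, 13(4), 505–520.

[11] Garey, M. R. and Johnson, D. S. (1979). Computers and Intractability. W. H. Freeman.

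[12] Garg, N. and Khandekar, R. (2002). Fast approximation algorithms for fractional Steiner forest and related problems. In: FOCS 2002 (pp. 500–509).

[13] Holden, D. and Kalai, Y. T. (2020). Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE. In: STOC 2020. arXiv:1910.02590.

[14] Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. Journal of Computer and System Sciences, 62(2), 367–375.

[15] Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? Journal of Computer and System Sciences, 63(4), 512–530.

[16] Itai, A. (1978). Two-commodity flow. Journal of the ACM, 25(4), 596–611.

[17] Ito, T., Kobayashi, H. and Matsumoto, K. (2009). Oracularization and two-prover one-round interactive proofs against nonlocal strategies. In: CCC 2009.

[18] Jelić, S. (2015). An FPTAS for the fractional group Steiner tree problem. Croatian Operational Research Review, 6(2). doi:10.17535/crorr.2015.0039.

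[19] Koufogiannakis, C. and Young, N. E. (2014). A nearly linear-time PTAS for explicit fractional packing and covering linear programs. Algorithmica, 70, 648–674.

[20] Krauthgamer, R. and Trabelsi, O. (2018). Conditional lower bounds for all-pairs max-flow. ACM Transactions on Algorithms, 14(4). arXiv:1702.05805.

[21] Lund, C., Fortnow, L., Karloff, H. and Nisan, N. (1992). Algebraic methods for interactive proof systems. Journal of the ACM, 39(4), 859–868.

[22] Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science, 348(2–3), 357–365.
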